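# Minimum-Fuel Space Trajectories in Generic Analytic Fields, and the Clustering of Impulses

Claude

*Autonomous unpublished manuscript*

**Introduction:** Consider a vehicle that moves in a gravitational field and is steered by a rocket of unlimited thrust. Neustadt [1, theorem 1] proved that a minimum-fuel thrust program is directed along a solution $p$ of the adjoint equation, with $|p|\le1$, and acts only where $|p|=1$. If this happens at finitely many times, the program is a finite sequence of impulses. The theorem does not say how irregular the program can be otherwise, and it assumes that the impulses do not cluster at the terminal time.

In sections 3–5 we strengthen the theorem for real-analytic fields, which may depend on time. Suppose that the field has no *degenerate arcs*, i.e., no intermediate-thrust arcs along which a certain cubic form in $p$ vanishes identically. Then, for all boundary conditions, every optimal program is analytic outside a countable closed set of times whose twelfth derived set is empty. In an arbitrary analytic field, the irregular times remain countable once we discard those at which the extremal meets a degenerate arc.

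In section 6 we show that degenerate arcs are absent for almost every member of several finite-dimensional families of fields. These include the time-independent spherical harmonic models of any fixed degree $\ge16$.

In sections 7 and 8 we show that "countable" cannot be replaced by "finite", even generically. Let a planet have zonal coefficients $(J_2,J_3)=\varepsilon(j_2,j_3)$, where $j_3\ne0$ and $\varepsilon>0$ is sufficiently small. Then some fixed-time transfer has a unique globally optimal program, and this program consists of infinitely many impulses. Such transfers persist under all sufficiently small smooth perturbations of the potential.

The number of impulses in an optimal transfer is the subject of an old question of Edelbaum (see [2]). Intermediate-thrust arcs go back to Lawden [3], and the inequality in our lemma 1 extends to measures the condition found for such arcs by Robbins [4] and by Kopp and Moyer [5]. For bounded thrust, see [6], [7], and, on chattering, [8]. Later impulsive maximum principles treat a free terminal time without Neustadt's hypothesis (see [9]), so we claim no novelty for its removal. It is argued in [10] that, in an analytic field, the support of an optimal program is either discrete or the whole interval. Theorem 4 shows that this dichotomy fails.

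The closest general result is that of Boarotto and Sigalotti [11], who bound the order of accumulation of switchings for generic time-optimal problems with one bounded control. It does not apply to measure controls, or to the special class of systems considered here. Several of our methods have earlier sources:

- The use of stratifications follows Sussmann [12].
- The dimension count of section 6 is in the spirit of Bonnard and Kupka [13].
- The self-similar solution in section 7 is the one that Robbins [14] found for third-order state constraints. We perturb it by the blow-up method used for bounded controls by Kupka [15] and by Zelikin and Borisov [8].

**2. Problem formulation:** Let $G(r,t)$ be a smooth field on an open set $\Omega\subset\mathbb R^3\times\mathbb R$. A *program* is a finite $\mathbb R^3$-valued measure $\mu$ on $[0,t_1]$; in [1] it is the differential of the function $u$. Its trajectory, which is required to remain in $\Omega$, is given by
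$$dr=v\,dt,\qquad dv=G(r,t)\,dt+d\mu,\qquad r(0)=r_0,\quad v(0-)=v_0. \tag{2.1}$$
The terminal state $(r(t_1),v(t_1+))$ must belong to a manifold $H(t_1)$, defined by $C^1$ equations in $(r,v,t)$ whose gradients in $(r,v)$ are independent. Minimizing the fuel amounts to minimizing the total variation $\|\mu\|$. The time $t_1>0$ may be fixed or variable.

Let $\mu\ne0$ be a solution, and put $m=|\mu|$. Theorems 1 and 2 of [1] provide a function $p$ such that
$$\ddot p=G_r^{T}p,\qquad |p|\le1,\qquad \mu=p\,m, \tag{2.2}$$
$$(\dot p(t_1),-p(t_1))\ \text{is normal to } H(t_1)\text{ at the terminal state}. \tag{2.3}$$
In particular, $|p|=1$ on $\operatorname{supp}m$. If $t_1$ is variable and the atoms of $m$ do not cluster at $t_1$, then also
$$\dot p\cdot[v(t_1-)-\dot\lambda_1]=p\cdot[G-\dot\lambda_2]\ \text{ at } t_1,\qquad \dot p(t_1)\cdot\mu(\{t_1\})\ge0, \tag{2.4}$$
for any $C^1$ curve $(\lambda_1(t),\lambda_2(t))\in H(t)$ through the terminal state. The field in [1] is bounded and defined everywhere. The proofs there use only trajectories uniformly close to the optimal one, so they apply in $\Omega$.

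Call a time *regular* if it has a neighborhood in $[0,t_1]$ on which $dm=u\,dt$ with $u$ analytic. Let $S$ be the set of the other times. It is closed, contains the atoms of $m$, and lies in $\operatorname{supp}m$. We write $S'$ for its set of limit points and $S^{(j)}$ for its $j$-th derived set.

**3. Variational equations:** Put $q=\dot p$ and $z=(t,r,v,p,q)$. Equations (2.1) and (2.2) give
$$dz=F(z)\,dt+B(z)\,dm, \tag{3.1}$$
where
$$F=\partial_t+v\cdot\partial_r+G\cdot\partial_v+q\cdot\partial_p+G_r^Tp\cdot\partial_q,\qquad B=p\cdot\partial_v .$$
At an atom of $m$, the point $z$ moves along an integral curve of $B$. Define
$$\phi_0=\tfrac12(|p|^2-1),\qquad \phi_j=F^j\phi_0,\qquad b=p\cdot G_{rr}(p,p),\qquad b_j=F^jb .$$
Thus $\phi_1=p\cdot q$ and $\phi_2=|q|^2+p\cdot G_rp$.

A *degenerate arc* of an analytic field is a solution of $\dot z=F+u(t)B$ on an open interval, with $u$ analytic and positive, along which $\phi_0\equiv b\equiv0$.

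Introduce the Poisson bracket
$$\{f,g\}=f_p\cdot g_v-f_v\cdot g_p+f_r\cdot g_q-f_q\cdot g_r .$$
Then $B=\{\phi_0,\cdot\}$ and $F=\partial_t+\{p\cdot G-q\cdot v,\cdot\}$. Hence the functions $c_{ij}=\{\phi_i,\phi_j\}$ satisfy $Fc_{ij}=c_{i+1,j}+c_{i,j+1}$. Direct calculation gives $c_{01}=c_{02}=0$ and $c_{03}=b$, whence $c_{12}=-b$ and $c_{13}=-b_1$. Setting $\gamma=c_{23}$, we obtain
$$\begin{gathered}B\phi_0=B\phi_1=B\phi_2=Bb=0,\qquad Bb_1=p\cdot\partial_rb,\\ B\phi_3=b,\qquad B\phi_4=2b_1,\qquad B\phi_5=\gamma+3b_2 .\end{gathered} \tag{3.2}$$

If $G=\nabla V$ and primes denote derivatives in $r$, then $\phi_3=4V''(p,q)+V''_t(p,p)+V'''(p,p,v)$, and therefore
$$\begin{aligned}\gamma&=6V'''(p,p,V''p)-8V'''(p,q,q)-2V''''(p,p,q,v)-2V'''_t(p,p,q)\\&=8V'''(p,p,V''p)-4V'''(p,q,q)-2F[V'''(p,p,q)].\end{aligned} \tag{3.3}$$

Suppose that $\mu$ satisfies (2.2). Let $\tilde\mu$ be a program on the same interval, with a nearby trajectory $r+x$ and the same end states. Multiplying the equation for $\ddot x$ by $p$ and integrating twice by parts, we find
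$$\|\tilde\mu\|-\|\mu\|=E-\int_0^1(1-\theta)\int_0^{t_1}\Gamma_\theta(x,x)\,dt\,d\theta, \tag{3.4}$$
where
$$E=\|\tilde\mu\|-\int p\cdot d\tilde\mu\ge0,\qquad \Gamma_\theta=p\cdot G_{rr}(r+\theta x,t).$$

**Lemma 1.** *Let $\mu$ be a solution with infinite support. Then $b\le0$ at every limit point of $\operatorname{supp}m$. If the terminal time is variable, (2.4) holds.*

Proof. Consider the programs $(p+f)m$, with $f$ bounded and measurable. The first variation $x$ of the trajectory satisfies $\ddot x=G_rx+fm$ with zero initial data. For every solution $\psi$ of the adjoint equation,
$$\psi(t_1)\cdot\dot x(t_1+)-\dot\psi(t_1)\cdot x(t_1)=\int\psi\cdot f\,dm. \tag{3.5}$$
A nonzero $\psi$ has only finitely many zeros, so the terminal variations fill $\mathbb R^6$. Choose $f_1,\dots,f_6$ so that the terminal state $X(s)$ of $\mu_s=(p+\sum s_if_i)m$ has an invertible derivative at $s=0$.

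Let $\tau$ be a limit point of the support. Take a short open interval $I$, with endpoint $\tau$, that contains infinitely many points of the support. Since $L^\infty(m|_I)$ is infinite-dimensional, it contains a scalar $g\ne0$ for which $f=gp$ has zero terminal variation. The corresponding $x$ vanishes outside $I$.

By the implicit function theorem, $\mu_s+\epsilon gp\,m$ has the same terminal state as $\mu$ for some $s=O(\epsilon^2)$. For this program $E=O(\epsilon^4)$, so (3.4) implies
$$\int_I\Gamma_0(x,x)\,dt\le0 .$$
Let $\ddot w=gm$, with zero initial data. Then $w\not\equiv0$ on $I$, and
$$(x-pw)''=G_r(x-pw)+(G_rp-\ddot p)w-2q\dot w .$$
Integrating twice gives $|x-pw|\le C\int_I|w|$ on $I$, with $C$ independent of $I$ and $g$. Hence
$$\int_I\Gamma_0(x,x)\,dt=[b(\tau)+O(|I|)]\int_Iw^2\,dt .$$
Letting $I$ shrink, we obtain $b(\tau)\le0$.

Now let $t_1$ be variable. For small $\sigma$ of either sign, replace the part of $\mu_s$ on $[\min(t_1,t_1+\sigma),t_1]$ by a single impulse, equal to its vector sum, at time $t_1+\sigma$. This does not increase the cost. The state at time $t_1+\sigma$ is continuous in $s$ and, uniformly for $s=O(\sigma)$, equals
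$$X(s)+\sigma\,(v(t_1-),G)+o(\sigma).$$
By Brouwer's theorem it coincides with $(\lambda_1,\lambda_2)(t_1+\sigma)$ for some $s$ with
$$X'(0)s=\sigma\,(\dot\lambda_1-v(t_1-),\ \dot\lambda_2-G)+o(\sigma).$$
By (3.5), the cost is at most $\|\mu\|+(-q,p)(t_1)\cdot X'(0)s+o(\sigma)$. As $\sigma$ has either sign, the equality in (2.4) follows. The inequality holds because $p\cdot q\ge0$ at $t_1$ whenever $|p(t_1)|=1$. ∎

**4. Two fundamental lemmas:** In this section $G$ is analytic and $\mu\neq0$ is a solution. Fix $\tau$, and put $z_+=z(\tau+)$ and $M(t)=m((\tau,t])$. Since $p$ is Lipschitz, (3.1) and Gronwall's inequality give, as $t\downarrow\tau$,
$$z(t+)=e^{M(t)B}z_++(t-\tau)[F(z_+)+o(1)], \tag{4.1}$$
$$z(t+)=e^{(t-\tau)F}z_++M(t)[B(z_+)+o(1)]. \tag{4.2}$$
The exponentials denote flows. The same formulas hold for $z(t-)$, with $M(t-)$ in place of $M(t)$. Reversing time gives their analogues to the left of $\tau$.

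**Lemma 2.** *At every $\tau\in S'$ we have $\phi_0=\phi_1=\phi_2=b=0$.*

Proof. Translating and possibly reversing time, suppose that $\tau=0$ and that $S$ accumulates at $0$ from the right. Then $M(t)>0$ for $t>0$.

The function $\phi(t)=\phi_0(z(t))$ is nonpositive. By (3.2), its first three derivatives are $\phi_1,\phi_2,\phi_3$, and
$$d\phi_3=\phi_4\,dt+b\,dm. \tag{4.3}$$
The zeros of $\phi$ accumulate at $0$, so $\phi_0,\dots,\phi_3$ vanish at $z_+$. By lemma 1, it remains to exclude $b(0)<0$.

Assume $b(0)<0$, and put $a(t)=\phi_4(e^{tF}z_+)$. This function is analytic, and $\phi_4(z(t))=a(t)+O(M(t))$ by (4.2). Taylor's formula gives, for small $t>0$ and some $c>0$,
$$6\phi(t)\le\int_0^t(t-s)^3a(s)\,ds-c\int_0^t(t-s)^2M(s)\,ds .$$
If $a\le0$ to the right of $0$, then $\phi$ has no small positive zeros, which is false. Thus $a(t)=a_0t^k(1+O(t))$ with $a_0>0$ and an integer $k\ge0$.

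Let $\epsilon>0$ be a small zero of $\phi$, and suppose that $(\alpha,\beta)\subset(0,\epsilon)$ is a component of $\{\phi<0\}$. Both $\phi$ and $\dot\phi$ vanish at its ends. By Rolle's theorem, $\phi_3$ vanishes at an interior point. Integrating (4.3) from $0$ to that point shows that the constant value of $M$ on $(\alpha,\beta)$ is $O(\beta^{k+1})$. Hence
$$\phi^{(4)}\ge\tfrac12a_0t^k-C\beta^{k+1}\quad\text{on }(\alpha,\beta).$$
The mean of $t^k$ with weight $(t-\alpha)(\beta-t)$ is at least $(\beta/2)^k$. For small $\epsilon$, therefore,
$$0<\int_\alpha^\beta(t-\alpha)(\beta-t)\phi^{(4)}dt=(\beta-\alpha)[\ddot\phi(\alpha)+\ddot\phi(\beta)].$$
This is impossible, since $\alpha$ and $\beta$ are maxima of $\phi$.

Consequently $\phi\equiv0$ on $(0,\epsilon)$. By (4.3), $dm=-(\phi_4/b)\,dt$ there, so $z$ solves an analytic differential equation. Then $(0,\epsilon)$ does not meet $S$, a contradiction. ∎

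Let $Q$ be an analytic submanifold of $z$-space. For $z\in Q$, consider the set of $\alpha\in[0,1]$ for which $\alpha F+(1-\alpha)B$ is tangent to $Q$ at $z$. This set is empty, $\{0\}$, $\{1\}$, one interior point, or $[0,1]$. We call these five possibilities the *types* of $z$.

**Lemma 3.** *Let $Q\subset\{\phi_0=b=0\}$ have constant type near $z_+\in Q$. Suppose that $z_+$ lies on no degenerate arc, and that $M(t)>0$ for all $t>\tau$. Then $z(t\pm)\notin Q$ for all $t>\tau$ close to $\tau$.*

Proof. For the last two types, there is a positive analytic function $u$ on $Q$, near $z_+$, such that $F+uB$ is tangent to $Q$. Its integral curve through $z_+$ is a degenerate arc. These types are thus excluded.

Suppose that $z(t\pm)\in Q$ along a sequence $t\downarrow\tau$. If the type is empty, divide $z(t\pm)-z_+$ by $t-\tau+M(t\pm)$. By (4.1), a subsequence converges to a tangent vector $\alpha F+(1-\alpha)B$, a contradiction.

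If the type is $\{0\}$, then $e^{MB}z_+\in Q$, and (4.1) shows that $F(z_+)$ is tangent to $Q$. If the type is $\{1\}$, then $e^{(t-\tau)F}z_+\in Q$, and (4.2) shows that $B(z_+)$ is tangent to $Q$. Each conclusion contradicts the type. ∎

**5. The necessary conditions:** We can now prove the main theorem.

**Theorem 1.** *Let $G$ be analytic in $\Omega$, and let $\mu\ne0$ solve the fixed or the variable terminal time problem. Then there is a function $p$ that satisfies (2.2), (2.3), and, for variable terminal time, (2.4), whether or not the impulses cluster at $t_1$. Moreover:*

1. *We have $b\le0$ at every limit point of $\operatorname{supp}m$, and $b=0$ on $S'$.*
2. *Let $\Delta$ be the set of times $t$ at which $z(t-)$ or $z(t+)$ lies on a degenerate arc. Then $S\setminus\Delta$ is the union of at most twelve discrete sets.*
3. *If $\Delta$ is empty, and in particular if $G$ has no degenerate arcs, then $S$ is countable, $S^{(12)}=\emptyset$, and*
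$$\mu=\sum_{\tau\in S}\kappa_\tau\,p(\tau)\,\delta_\tau+u(t)\,p(t)\,dt,$$
*where $\kappa_\tau\ge0$, $u\ge0$, and $u$, $p$, $r$ are analytic outside $S$.*

Proof. The first assertions and part 1 follow from section 2 and lemmas 1 and 2.

Cover the points $z(t\pm)$ by finitely many closed balls in the domain of $F$. Let $N_0$ be the part of their union on which $\phi_0=\phi_1=\phi_2=b=0$. For given $(t,r,v)$, these equations confine $p$ to a sphere and then $q$ to a circle or a point. Hence $\dim N_0\le10$.

We use the following facts about globally subanalytic sets [16]. The class is closed under first-order definitions. Each such set is a finite union of subanalytic analytic manifolds. The frontier of a nonempty such set has smaller dimension than the set.

It follows that a nonempty compact subanalytic set $N_j\subset N_0$ is an analytic manifold outside a closed subanalytic subset of smaller dimension. On this manifold each type defines a subanalytic set, whose relative boundary also has smaller dimension. We thus obtain compact subanalytic sets
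$$N_0\supset N_1\supset\dots\supset N_{11}=\emptyset$$
such that each $Q_j=N_j\setminus N_{j+1}$ is an analytic manifold of locally constant type.

For $\tau\in S'$, lemma 2 gives $z(\tau\pm)\in N_0$. Define the *level* of $\tau$ as the largest $j$ for which $N_j$ contains one of these two points. We claim that a time $\tau\in S'\setminus\Delta$ of level $j$ is isolated among the times of level $\ge j$.

Otherwise such times $t_n$ converge to $\tau$, say from the right. Both $z(t_n-)$ and $z(t_n+)$ converge to $z(\tau+)$. Since $N_j$ and $N_{j+1}$ are closed, $z(\tau+)\in Q_j$, and one of $z(t_n\pm)$ lies in $Q_j$ for large $n$. Also $M(t)>0$ for $t>\tau$, because $t_n\in\operatorname{supp}m$. This contradicts lemma 3.

Thus the eleven level sets in $S'\setminus\Delta$ are discrete. So is $S\setminus S'$, which proves part 2. If $\Delta$ is empty, induction shows that every point of $S^{(j+1)}$ has level at least $j$. Hence $S^{(12)}=\emptyset$. The restriction of $m$ to the countable set $S$ is atomic, and part 3 follows. ∎

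Some hypothesis beyond smoothness is needed, as a device of Sussmann [12] shows. Given any finite measure $m\ge0$ and a unit vector $e$, let $\ddot{\hat r}=e\,m$. Take $G=-We$, where $W\ge0$ is smooth and vanishes exactly on the graph of $\hat r$. Every program with the same end states costs at least $\|m\|+\int W\,dt$. So $e\,m$ is the unique solution.

**6. Fields without degenerate arcs:** Call a finite-dimensional space of harmonic functions on an open set $\Omega_0\subset\mathbb R^3$ *ample* if, at each point, the Taylor polynomials of order 16 of its members include all harmonic polynomials of degree $\le16$.

**Theorem 2.** *In each of the following cases, $G+\nabla h$ has no degenerate arcs for almost every $h\in\mathcal V$.*

*(a) $G$ is any analytic field, and $\mathcal V$ consists of the polynomials $h(r,t)$ that are harmonic and of degree $\le3$ in $r$, and of degree $\le12$ in $t$.*

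*(b) $G=\nabla V$, where $V$ is analytic in $\Omega_0$ and independent of time, and $\mathcal V$ is ample.*

Proof. Suppose that a system of smooth equations in $h$ and $d$ further variables has more than $d$ equations, and that its differential in $h$ is surjective. Then its solutions form a manifold of dimension less than $\dim\mathcal V$, which projects to a null set in $\mathcal V$.

We apply this to the vanishing of Taylor coefficients of $\phi_2$ and $b$ along a solution of $\dot z=F+uB$ with $p\ne0$. The further variables are the initial point and the Taylor coefficients of $u$. In computing differentials, we put the initial time and position at the origin.

(a) Vary the potential by $t^jh_n(r)$, where $h_n$ is harmonic and homogeneous of degree $n=2$ or $3$. The variation of $z(t)$ is $O(t^{j+1})$. Up to that order, the variation of $(\phi_2,b)$ is $t^j(\partial_p^2h_2,0)$ or $t^j(0,\partial_p^3h_3)$, where $\partial_p$ now denotes differentiation in $r$ in the direction $p$. The 26 coefficients of orders $0,\dots,12$ therefore have a triangular, surjective differential in $h$. They depend on at most $13+12$ further variables.

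(b) Vary the potential by a member of $\mathcal V$ whose Taylor polynomial is $h_n$, where $3\le n\le16$. The variation of $z(t)$ is $O(t^{n-1})$. The variations of $\phi_2$ and $b$ are, respectively,
$$\frac{t^{n-2}}{(n-2)!}\partial_p^2\partial_v^{n-2}h_n+O(t^{n-1}),\qquad \frac{t^{n-3}}{(n-3)!}\partial_p^3\partial_v^{n-3}h_n+O(t^{n-2}). \tag{6.1}$$
Every homogeneous polynomial on a plane extends to a homogeneous harmonic polynomial in space. We distinguish three kinds of degenerate arc, writing $V$ for the perturbed potential.

If $p$ and $v$ are independent at some time, the two leading coefficients in (6.1) can be prescribed freely. This gives 28 independent equations and at most $12+14$ further variables.

Suppose next that $v=\sigma(t)p$ with $\sigma\not\equiv0$. From $\ddot v=V''v+(up)^{\cdot}$ and $\ddot p=V''p$ we get
$$(\ddot\sigma-\dot u)p+(2\dot\sigma-u)q=0,\qquad p\cdot q=0 .$$
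If $q\not\equiv0$, it follows that $u$ is constant. If $q\equiv0$, the arc describes a segment parallel to $p$, on which $\nabla V$ is parallel to $p$, $V''p=0$, and $b=0$. A constant $u$ then produces another degenerate arc on this segment. In both cases the coefficients of $b$ give 14 independent equations, with $12+1$ further variables.

Finally, if $v\equiv0$, then $\nabla V+up=0$. So $p$ is constant, $V''p=0$, and $V'''(p,p,p)=0$. Variations $h_1,h_2,h_3$ show that these seven equations are independent. The variables $(r,p,u)$, with $|p|=1$, have dimension six. ∎

The harmonic polynomials of degree $\le d$ form an ample space when $d\ge16$. By the Kelvin transformation, so do the exterior spherical harmonics of degree $\le d$ on $\mathbb R^3\setminus\{0\}$. Hence, *for almost every time-independent spherical harmonic model of degree $d\ge16$, part 3 of theorem 1 applies to all solutions for all boundary conditions.*

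**7. Clustering of impulses:** In this section $G=\nabla V$, where $V(r,t)$ is smooth. Put
$$k_1=\phi_6,\qquad k_2=B\phi_5,\qquad k_3=b_2,\qquad k_4=Bb_1 .$$
We consider a point $z_*$, with time coordinate $0$, at which
$$\phi_0=\dots=\phi_5=b=b_1=0,\qquad q\ne0, \tag{7.1}$$
$$k_1<0<k_2,\qquad -\delta k_2<k_3<0,\qquad |k_1k_4|<\delta k_2|k_3| . \tag{7.2}$$
Here $\delta\in(0,1)$ is a small absolute constant. By (3.2), $\gamma(z_*)=k_2-3k_3>0$.

**Lemma 4.** *If $\delta$ is sufficiently small, then (3.1) has a solution issuing from $z_*$ with the following properties. The measure $m$ consists of positive atoms at times $t_n\downarrow0$. We have $|p|\le1$, with equality at the $t_n$. Finally, $m([0,t])\le Kt$, where $K=C_0|k_1(z_*)|/k_2(z_*)$ and $C_0$ is an absolute constant.*

Proof. By (3.2), the functions $Y_j=\phi_j$, $Z_0=b$, $Z_1=b_1$ should satisfy
$$\begin{gathered}dY_j=Y_{j+1}dt\ \ (j\le2),\qquad dY_3=Y_4dt+Z_0dm,\qquad dY_4=Y_5dt+2Z_1dm,\\ dY_5=k_1dt+k_2dm,\qquad dZ_0=Z_1dt,\qquad dZ_1=k_3dt+k_4dm .\end{gathered} \tag{7.3}$$
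At an atom these equations are integrated with $dt=0$.

*Constant coefficients.* First freeze the $k_i$ at $z_*$. Measuring $m$, $Y$, $Z$ in the units $|k_1|/k_2$, $|k_1|$, $k_2$ brings the coefficients within $\delta$ of $(-1,1,0,0)$. Take zero initial data and
$$m=\kappa\sum_{j\in\mathbb Z}L^j\delta_{L^j},\qquad 3\le L\le6 .$$
The solution is self-similar: $Y_j(Lt)=L^{6-j}Y_j(t)$ and $Z_j(Lt)=L^{2-j}Z_j(t)$. We seek $\kappa$ and $L$ with $Y_0(1)=Y_1(1)=0$.

For the coefficients $(-1,1,0,0)$,
$$720\,Y_0(t)=-t^6+6\kappa\sum_jL^j(t-L^j)_+^5 .$$
Put $\sigma_i=\sum_{j\ge1}L^{-j}(1-L^{-j})^i$. The equation $Y_0(1)=0$ has the simple root $\kappa=1/(6\sigma_5)$. For this $\kappa$, the value $Y_1(1)$ is a negative multiple of
$$6\sigma_5-5\sigma_4=\frac1{L-1}-\frac{10}{L^2-1}+\frac{30}{L^3-1}-\frac{40}{L^4-1}+\frac{25}{L^5-1}-\frac6{L^6-1}.$$
This equals $-12/11011$ at $L=3$. It is positive at $L=6$, being equal to $\sum_{j\ge1}L^{-j}(1-L^{-j})^4(1-6L^{-j})$.

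Let $L\in(3,6)$ be any zero, and put $s=(t-1)/(L-1)$. On $[1,L]$, the function $Y_0$ is a negative multiple of
$$s^2(1-s)^2\,[a(1-s)+s(a'-1+s)]$$
for some constants $a,a'$. The functions $Y_2$ and $Y_4$ are continuous and self-similar, so
$$a'=L^4a,\qquad 3-2a+3a'=L^2(3+3a-2a').$$
Thus $a=3/(2L^4+5L^2+2)>0$, and $a'>1$ because $L\ge3$. Consequently
$$Y_0<0\ \text{ on }(1,L),\qquad Y_2(1)<0,\qquad Y_2(L)<0 . \tag{7.4}$$
Also, the derivative of $Y_0(L)$ with respect to the single impulse at $t=1$ is positive.

For nearby coefficients we can again solve $Y_0(1)=0$ for $\kappa$, continuously in $L\in[3,6]$, and $Y_1(1)$ still changes sign. Its zeros lie near those just considered. For small $\delta$ we therefore have a self-similar solution with the same strict inequalities, and with $\kappa$ bounded by an absolute constant.

*Variable coefficients.* Adjoin (3.1) to (7.3), with $k_i=k_i(z)$, and regard $Y$ and $Z$ as independent unknowns. Define variables *at scale* $\eta$ by
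$$t=\eta\tilde t,\quad m=\eta\tilde m,\quad Y_j=\eta^{6-j}\tilde Y_j,\quad Z_j=\eta^{2-j}\tilde Z_j,\quad z=z_*+\eta\tilde z .$$
The equations for $X=(\tilde Y,\tilde Z,\tilde z)$ are smooth in $\eta$, and at $\eta=0$ their coefficients are frozen. Let $X_*$ be the value at $\tilde t=1-$ of the self-similar solution.

Start near $X_*$ on the subspace $\tilde Y_0=\tilde Y_1=0$. Apply an impulse, and then coast for a time near $L-1$, so as to return to this subspace. The implicit function theorem determines the impulse and the time, since the Jacobian is triangular with the nonzero diagonal entries found above. Express the final point at scale $L\eta$. This defines a smooth map $\mathcal P(X,\eta)$ with $\mathcal P(X_*,0)=X_*$.

We shall solve
$$X_n=\mathcal P(X_{n+1},\eta L^{-n-1}),\qquad n\ge0 .$$
Let $A=\mathcal P_X(X_*,0)$. Choose $\vartheta\in(1/L,1)$ so that $\vartheta A$ has no eigenvalue of modulus one. With $X_n=X_*+\vartheta^n\xi_n$, the equations become
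$$\xi_n-\vartheta A\xi_{n+1}=\mathcal R_n(\xi,\eta).$$
In $\ell^\infty$ we have $\mathcal R(0,\eta)=O(\eta)$, and $\mathcal R$ has Lipschitz constant $O(\|\xi\|+\eta)$ in $\xi$.

The operator on the left has a bounded right inverse. It sends $(c_n)$ to $\sum_{j\ge0}(\vartheta A)^jc_{n+j}$ on the contracting subspace, and to $-\sum_{j=1}^n(\vartheta A)^{-j}c_{n-j}$ on the expanding subspace. For small $\eta$, the contraction principle gives a solution $\xi=O(\eta)$.

The corresponding arcs join into a solution with impulses at times $t_n\sim\eta L^{-n}$. By (7.4) and closeness in $C^2$, we have $Y_0<0$ between these times. The impulses are positive and satisfy the stated bound, being close to the self-similar ones.

As $t\downarrow0$, $(Y,Z,z)\to(0,0,z_*)$. The differences $Y_5-\phi_5(z)$ and $Z_1-b_1(z)$ are constant, hence zero. It follows successively that $Z_0=b$, $Y_4=\phi_4,\dots,Y_0=\phi_0$. ∎

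**Theorem 3.** *There is an absolute constant $\delta>0$ with the following property. Let $V$ be smooth and let (7.1) and (7.2) hold. Then, for all small $T>0$, the program $\mu=pm$ of lemma 4 is the unique program of least cost on $[0,T]$ that joins its end states. It consists of infinitely many impulses, which cluster at $0$.*

Proof. Take $\delta$ as in lemma 4, with $84C_0\delta\le1$. Below, $k_i$ and $\gamma$ denote values at $z_*$, so $84K|k_4|\le|k_3|$.

Let $\tilde\mu=e\,n$, where $n\ge0$ and $|e|=1$, have the same end states as $\mu$ and no greater cost. Then $\|n\|\le KT$. Both trajectories, with their velocities, stay within $O(T)$ of the initial state. Thus (3.4) applies. All estimates below are uniform in $\tilde\mu$ and $\theta$, and $\|\cdot\|_2$ is the norm of $L^2(0,T)$. Put
$$\xi=\int_{[0,t]}(t-s)\,dn,\qquad \hat\xi=\int_{[0,t]}(t-s)\,dm,\qquad \zeta=\int_{[0,t]}(t-s)(e-p)\,dn,$$
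$$w=\xi-\hat\xi,\qquad W=\int_0^tw\,ds,\qquad N=\int_0^Tt^2w^2dt,\qquad R=E+N+\|W\|_2^2 .$$
Since $|e-p|^2\le2(1-p\cdot e)$, Schwarz's inequality gives $|\zeta|^2\le2tE\xi$. Also $|\zeta|\le2\xi$, $\xi\le KTt$, and $\hat\xi\le Kt^2/2$.

We first show that
$$\int_0^T(\xi+\hat\xi)w^2dt\le21KN. \tag{7.5}$$
Let $t_0$ be the last time at which $\xi\ge4Kt^2$. Then $t_0\le T/4$ and $\xi(t_0)=4Kt_0^2$. As $\xi$ is nondecreasing, $w\ge2Kt_0^2$ on $[t_0,2t_0]$, so $N\ge4K^2t_0^7$. Hence $\int_0^{t_0}\xi w^2\le64K^3t_0^7\le16KN$. The remaining terms contribute at most $4KN+KN/2$, which proves (7.5). By Schwarz's inequality again,
$$\int_0^T|\zeta||w|\,dt=O(TR). \tag{7.6}$$

Next write the difference of the trajectories as
$$x=pw-2qW+\zeta+\rho .$$
We have $\ddot x=Ax+\tilde\mu-\mu$, where $A=\int_0^1V''(r+\theta x,t)\,d\theta$. Substitution gives
$$\ddot\rho=Ax+3\dot q\,w+2\ddot q\,W=(Ap+3\dot q)w+O(|W|+|\zeta|+|\rho|),$$
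with zero initial data. The coefficient $Ap+3\dot q$ is Lipschitz and equals $4V''p+O(T)$.

Gronwall's inequality yields $|W|+|\rho|=O(t(t^2+\xi))$. Integrating the term in $w$ by parts, and using $\|\rho\|_2\le T\|\dot\rho\|_2$, we also obtain
$$\|\dot\rho-4V''p\,W\|_2+\|\rho\|_2+\|\zeta\|_2=O(T\sqrt R). \tag{7.7}$$
In particular, $|\rho(T)|^2=O(TR)$, and the same bound holds for $|\zeta(T)|^2$. Now $x(T)=0$, and $|p\times q|$ is bounded away from zero by (7.1). Hence $W(T)^2=O(TR)$.

Write $\Gamma=\Gamma_\theta$ and $\chi=-2qW+\zeta+\rho$. Then
$$\Gamma(x,x)=\Gamma(p,p)w^2+2\Gamma(p,\zeta)w-4\Gamma(p,q)wW+2\Gamma(p,\rho)w+\Gamma(\chi,\chi).$$
The second term has integral $O(TR)$ by (7.6).

Integrate the third and fourth terms by parts, using $w=\dot W$. The boundary terms are $O(TR)$. The form $\Gamma$ is Lipschitz in $t$, and
$$\frac{d}{dt}\Gamma(p,q)=F[V'''(p,p,q)](z_*)+O(T).$$
By (7.7), the last three terms together have integral
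$$\big(2F[V'''(p,p,q)]-8V'''(p,p,V''p)+4V'''(p,q,q)\big)(z_*)\,\|W\|_2^2+O(TR).$$
By (3.3), the coefficient of $\|W\|_2^2$ is $-\gamma$.

For the first term, (7.3) gives $b(z(t))=k_3t^2/2+k_4\hat\xi+O(t^3)$. Since $p\cdot\partial_rb=k_4+O(T)$,
$$\Gamma(p,p)=\tfrac12k_3t^2+k_4[\theta\xi+(1-\theta)\hat\xi]+O\big(T(t^2+\xi)+|\zeta|\big).$$
By (7.5), (7.6), and the choice of $\delta$, the first term has integral at most $-|k_3|N/4+O(TR)$.

Substituting in (3.4), we arrive at
$$0\ge\|\tilde\mu\|-\|\mu\|\ge E+\tfrac18|k_3|N+\tfrac12\gamma\|W\|_2^2-O(TR).$$
For small $T$ this forces $R=0$. Then $x=0$, and $\tilde\mu=\mu$. ∎

**8. An example:** Consider an axially symmetric planet with potential
$$V_\varepsilon=\frac1{|r|}+\varepsilon U,\qquad U=-\frac{j_2P_2(r_3/|r|)}{|r|^3}-\frac{j_3P_3(r_3/|r|)}{|r|^4},$$
where $P_2$ and $P_3$ are Legendre polynomials. Fix a point $r_*$ of the unit circle in the equatorial plane, and a small neighborhood $\mathcal O$ of $(r_*,0)$ in $(r,t)$-space.

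**Theorem 4.** *Let $j_3\ne0$, and let $\varepsilon>0$ be sufficiently small. Let $V(r,t)$ be $V_\varepsilon$, or any smooth potential sufficiently close to it in $C^7(\mathcal O)$. Then some fixed terminal time, fixed endpoint problem in the field $\nabla V$ has exactly one solution, and this solution consists of infinitely many impulses. The problem may be chosen so that they cluster at the initial time, or so that they cluster at the terminal time.*

Proof. We verify (7.1) and (7.2). Take the unit circular orbit with node $r_*$ and inclination $i$, and let $\theta=\theta_0+t$ be the angle from the node. Let $e_1,e_2,e_3$ be its radial, tangential, and normal unit vectors. Subscripts on $U$ will denote Cartesian derivatives in these directions, evaluated on the circle.

*First-order equations.* Consider a free orbit of $V_\varepsilon$ that starts on the circle at the angle $\theta_0$. Let its initial velocity lie in the plane of the circle, within $O(\varepsilon)$ of the circular velocity. Write $|r|=1+\varepsilon x+O(\varepsilon^2)$. The energy integral and the radial equation give, to first order,
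$$\tfrac12|v|^2=\varepsilon(U-x)+\text{const},\qquad \ddot x+x=f+\text{const},\qquad f=2U+U_1 .$$
The velocity $v$ solves the adjoint equation. We take adjoint solutions
$$p=v+\varepsilon(\pi_1e_1+\pi_2e_2)+\sqrt\varepsilon\,\zeta e_3+O(\varepsilon^{3/2}).$$
The linearized equations of the circular orbit give
$$\dot\pi_2=c-2\pi_1,\qquad \ddot\pi_1+\pi_1=2c,\qquad \ddot\zeta+\zeta=0,$$
with $c$ constant. All quantities are smooth in $\sqrt\varepsilon$, $t$, and the initial parameters, so these expansions may be differentiated.

Put $s=\dot x+\pi_1$ and $Z=\zeta^2/2$. To first order, the radial component of $p$ is $\varepsilon s$. As $\varepsilon\to0$,
$$\phi_0/\varepsilon\to\varphi=U-x+\pi_2+Z+\text{const},\qquad b/\varepsilon\to\beta=9s+U_{222}.$$
Setting $g=\ddot U-U-U_1$, we have
$$\begin{gathered}\dot\varphi=\dot x-2s+\dot U+c+\dot Z,\qquad \ddot s+s=\dot f+2c,\\ \dddot\varphi+\dot\varphi=\dot g-3c-3\dot Z,\qquad \dddot Z=-4\dot Z .\end{gathered} \tag{8.1}$$

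Besides $\theta_0$, there are eight initial parameters. Where $(\dot Z,\ddot Z)=(\zeta\dot\zeta,\dot\zeta^2-\zeta^2)\ne0$, we may take them to be the initial values of $\varphi,\dot x,\ddot x,s,\dot s,c,\dot Z,\ddot Z$. By (8.1), the equations $\varphi=\dots=\varphi^{(5)}=\beta=\dot\beta=0$ at $t=0$ form a nonsingular linear system in these parameters. They give
$$\dot Z=-\frac{\dddot g}{12},\quad \ddot Z=\frac{\ddot g}3,\quad c=\frac{\dot g}3-\dot Z,\quad s=-\frac{U_{222}}9,\quad \dot x=2s-\dot U-\frac{\dot g}3, \tag{8.2}$$
while $\dot\beta=\ddot\varphi=0$ determine $\dot s$ and $\ddot x$. At this solution,
$$\frac{k_1}\varepsilon\to g^{(4)}+4\ddot g,\qquad \frac{k_3}\varepsilon\to9\dot f+6\dot g+\tfrac32\dddot g+\ddot U_{222}+U_{222}. \tag{8.3}$$

To find $\gamma$, note that $q=-e_1+O(\sqrt\varepsilon)$, and that $p\cdot q=0$ gives $q\cdot v=\varepsilon(s-\dot x-\dot Z)$ to first order. Differentiating $1/|r|+\varepsilon U$, we obtain, to the same order,
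$$V'''(p,q,q)=\varepsilon(U_{112}-12s),\qquad V'''(p,p,V''p)=\varepsilon(3U_{12}-U_{222}),$$
$$V''''(p,p,q,v)=3\,q\cdot v+\varepsilon(15\dot x+30s-U_{1222}).$$
Hence, by (3.3) and (8.2),
$$\frac\gamma\varepsilon\to24\dot U+8\dot g-\tfrac12\dddot g+18U_{12}-8U_{112}-4U_{222}+2U_{1222}. \tag{8.4}$$

*Evaluation at the node.* The $j_2$ term of $U$ contains only the harmonics $1$ and $\cos2\theta$. It contributes nothing to $g^{(4)}+4\ddot g$ for any $\theta_0$. Being even, it contributes nothing to $\dddot g$, or to the limits of $k_3/\varepsilon$ and $\gamma/\varepsilon$, at $\theta_0=0$.

In the orbital plane, the $j_3$ term is $|r|^{-4}h(\theta)$, where
$$h=a\left(\sin\theta-\tfrac53y\sin^3\theta\right),\qquad a=\tfrac32j_3\sin i,\qquad y=\sin^2i .$$
For this term,
$$f=-2h,\qquad g=h''+3h,\qquad U_{12}=-5h',\qquad U_{112}=30h',$$
$$U_{222}=h'''-14h',\qquad U_{1222}=-7U_{222}.$$
At $\theta=0$, the derivatives of $h/a$ of orders $1,3,5,7$ are $1$, $-1-10y$, $1+100y$, $-1-910y$. Therefore, at $\theta_0=0$,
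$$g^{(4)}+4\ddot g=0,\qquad g^{(5)}+4\dddot g=-a(6+330y),\qquad \dddot g=a(70y-2), \tag{8.5}$$
and (8.3), (8.4), and (3.2) give
$$\frac{k_3}\varepsilon\to a(275y-9),\qquad \frac\gamma\varepsilon\to a(65y-19),\qquad \frac{k_2}\varepsilon\to a(890y-46).$$

Choose $y$ slightly larger than $9/275$, so that
$$-\delta<\frac{275y-9}{890y-46}<0 .$$
By (8.5), $\dot Z\ne0$, and $\theta_0=0$ is a simple zero of $g^{(4)}+4\ddot g$. The limits of the nine functions $\varepsilon^{-1}(\phi_0,\dots,\phi_6,b,b_1)$ thus have a nondegenerate common zero in our nine parameters.

By the implicit function theorem, for small $\varepsilon$ the functions $\phi_0,\dots,\phi_6,b,b_1$ have a common zero in $\{t=0\}$ at which their differentials on this hyperplane are independent. There $q\ne0$ and $-\delta<k_3/k_2<0$. Replacing $(p,q)$ by $(-p,-q)$ changes the signs of $k_2$ and $k_3$, so we may assume $k_2>0$. The nine functions involve at most six derivatives of $V$. Such a zero therefore persists under small $C^7$ perturbations.

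Since the differentials are independent, we can move to a nearby point at which (7.1) still holds and $k_1=\phi_6$ is negative and arbitrarily small. Then (7.2) holds, and theorem 3 gives the required problem on an interval $[0,T]$. Applying this result to $V(r,-t)$ and reversing time gives a problem on $[-T,0]$ whose impulses cluster at the terminal time. ∎

By theorems 2 and 4, every neighborhood of the inverse-square field in the space of spherical harmonic models of degree $d\ge16$ contains a nonempty open set of models in which optimal impulses cluster, and almost all of these models have no degenerate arcs. Thus $S$ need not be finite in part 3 of theorem 1.

We do not claim that the number twelve is best possible. The end states in theorem 4 are specially chosen. That theorem gives no numerical bound on $\varepsilon$, and it leaves the case $j_3=0$ open.
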